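\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\ST}{\mathcal S_T}
\newcommand{\RT}{\mathcal R_T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}

\title{On the Low-Rank Solution of T-Sylvester and T-Riccati Equations:\\ Sharp Bounds in Terms of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
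\maketitle

\begin{abstract}
Large-scale solvers for the T-Sylvester equation $DX+X^TA=F$ and for the T-Riccati equation come with no general guarantee that a low-rank approximate solution exists, or that it will be found. We show that a bound on the condition number $\kappa$ of the T-Sylvester operator gives both. If $F$ has rank $r$, the solution has an approximation of rank $\mathcal O(r\kappa^2\log(\kappa/\eps))$ with relative error $\eps$ in the Frobenius norm, whatever the dimension, the location of the spectrum and the departure from normality. For large $\kappa$ and $\eps\le\kappa^{-2}$, this is optimal in the worst case up to an absolute constant. In exact arithmetic the bound is attained by a minimal residual rational Krylov method whose poles are equidistributed on the Riemann sphere. Apart from not being eigenvalues, the poles are unrelated to the data. The extended Krylov method admits no such guarantee. We deduce singular value decay for T-Riccati equations with low-rank quadratic and constant coefficients. Under the M-matrix hypotheses of Benner and Palitta, we also bound the work of an inexact Newton-Kleinman method that needs neither a line search nor a sign condition on the inner residuals.
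\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the nonsymmetric T-Riccati equation
\begin{equation}\label{eq:TR}
\RT(X):=DX+X^TA-X^TBX+C=0,
\end{equation}
together with the T-Sylvester equation
\begin{equation}\label{eq:TS}
\ST(X):=DX+X^TA=F,
\end{equation}
an instance of which is solved at every step of Newton's method for \eqref{eq:TR}. All the matrices are $n\times n$. In the large-scale setting $A$ and $D$ are sparse, $B$, $C$ and $F$ have low rank, and one looks for a low-rank approximation to $X$.

Equation \eqref{eq:TR} arises in macroeconomic equilibrium models \cite{BP}, and both equations are tied to palindromic eigenvalue problems \cite{BIMP,BK}. Benner and Palitta \cite{BP} proved that \eqref{eq:TR} has a minimal nonnegative solution $X_{\min}$ under M-matrix hypotheses. They proposed an inexact Newton-Kleinman method with the extended Krylov method of \cite{DGKS} as inner solver, and they left two questions open. The first is whether the singular values of the solution decay quickly. The second was prompted by experiments in which the inner solver failed: they asked for a robust convergence theory for large-scale T-Sylvester solvers.

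The available results rely on additional information about the coefficients. The choice among the Krylov spaces of \cite{DGKS} is guided by the position of the spectrum of $A^{-T}D$ with respect to the unit circle, and the recent interpolatory method of \cite{Zul} comes without a convergence analysis. For standard Sylvester and Lyapunov equations, decay and convergence estimates are usually expressed through disjoint sets that enclose the spectra, the pseudospectra or the fields of values of the two coefficients. See, e.g., \cite{Beck,BT,Gra}, and \cite{BES,CKS} for the effects of nonnormality. Kressner and Uschmajew \cite{KU} bound the decay in terms of the condition number for positive definite operators. Their rate is algebraic in general and exponential for Hermitian Kronecker sums.

We answer both questions in terms of the condition number $\kappa$ of $\ST$ alone. If $F$ has rank $r$, the rank needed to approximate the solution of \eqref{eq:TS} with relative error $\eps$ is
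\begin{equation}\label{eq:main}
\mathcal O\bigl(r\kappa^2\log(\kappa/\eps)\bigr),
\end{equation}
with an absolute constant. One rational Krylov method achieves \eqref{eq:main} for all uniquely solvable equations, provided that none of its poles is an eigenvalue. It uses no spectral information and no estimate of $\kappa$ (Theorem~\ref{th:conv} and Corollary~\ref{cor:poles}). For large $\kappa$ and $\eps\le\kappa^{-2}$, there are equations that require a rank of this order, so no low-rank method has a better worst case (Theorem~\ref{th:lower}). The rank bound and its sharpness carry over to the standard Sylvester equation, for which we have not found them in the literature either. The extended Krylov method behaves very differently: with $\kappa\le16$ and $r=1$, its relative error can exceed $0.89$ after $n/2-1$ steps (Example~\ref{ex:EK}).

The paper is organized as follows. In section~\ref{sec:sep} we show that $\kappa$ controls the separation of two pencils associated with \eqref{eq:TS}. The method is defined in section~\ref{sec:method}, its convergence is proved in section~\ref{sec:conv}, and the poles are chosen in section~\ref{sec:poles}. Section~\ref{sec:impl} discusses the cost, including an alternative that uses only matrix-vector products. The lower bound is in section~\ref{sec:opt} and the T-Riccati equation is treated in section~\ref{sec:ricc}. Section~\ref{sec:ex} contains two examples and section~\ref{sec:concl} our conclusions.

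We use the following notation. Matrices may be real or complex; $M^T$ is the transpose and $M^*$ the conjugate transpose. We set $\sym(M)=(M+M^T)/2$ and $\skw(M)=(M-M^T)/2$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix and, for an operator acting on matrices, the norm induced by the Frobenius norm $\|\cdot\|_F$. We always take $0<\eps\le1/2$, and
\[
\rank_\eps(X):=\min\{\rank Z:\ \|X-Z\|_F\le\eps\|X\|_F\}.
\]
We write $\alpha\lesssim\beta$ if $\alpha$ is at most an absolute constant times $\beta$. Inequalities between real matrices are entrywise. All algorithms are analyzed in exact arithmetic. Whenever \eqref{eq:TS} is considered, the following is in force.

\begin{Ass}\label{ass}
We have $n\ge2$, the matrix $F$ has rank $r\ge1$, and $\ST$ is invertible, with condition number $\kappa:=\|\ST\|\,\|\ST^{-1}\|$.
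\end{Ass}

\section{Conditioning and separation}\label{sec:sep}
For $\xi=(a,b)\in\CC^2$ we define
\[
L(\xi):=aD+bA^T,\qquad \xi':=(b,a),\qquad \xi^\perp:=(-\bar b,\bar a).
\]
Combining \eqref{eq:TS} with its transpose gives
\begin{equation}\label{eq:pencil}
L(\xi)X+X^TL(\xi')^T=F(\xi):=aF+bF^T .
\end{equation}
We also need the matrices $P:=D+A^T$ and $Q:=D-A^T$, in terms of which
\begin{equation}\label{eq:PQ}
\ST(Z)=\sym(PZ)+\skw(QZ).
\end{equation}

A nonzero $\xi$ represents the point $z=b/a$ of the Riemann sphere. Then $L(\xi)$ is the homogeneous form of the pencil $D+zA^T$, and $\xi'$ represents $1/z$. We use the chordal metric
\[
\chi(\xi,\zeta):=\frac{|\det[\xi,\zeta]|}{\|\xi\|\,\|\zeta\|}\in[0,1]
\]
and the area measure $\mu$ of total mass one. The closed disc $\DD(\xi,t)$ with center $\xi$ and chordal radius $t\le1$ has area $t^2$. For a unit vector $\xi$ and $w\in\CC$, the vector $\xi_w:=\xi+w\xi^\perp$ satisfies
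\begin{equation}\label{eq:chart}
\|\xi_w\|=\sqrt{1+|w|^2},\qquad \chi(\xi,\xi_w)=|w|/\sqrt{1+|w|^2}.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\|\ST\|\le1$ and $\|\ST^{-1}\|\le K$. Then, for every unit vector $u$,
\begin{equation}\label{eq:col}
K^{-2}\le\|Du\|^2+\|A^Tu\|^2\le1 .
\end{equation}
Moreover, $\|L(\xi)\|\le\|\xi\|$ for all $\xi$, $\|P\|\le\sqrt2$ and $\sigma_n(P)\ge1/K$. The singular values of $L(\xi)/\|\xi\|$ are $\sqrt2$-Lipschitz with respect to $\chi$.
\end{lemma}
\begin{proof}
Take a unit vector $v$ orthogonal to $Du$. The two terms of $\ST(uv^T)=(Du)v^T+v(A^Tu)^T$ are then orthogonal, which gives \eqref{eq:col}. The bounds on $\|L(\xi)\|$ and $\|P\|$ follow by the Cauchy-Schwarz inequality. If instead $v$ is a unit vector whose span contains $Qu$, then $Quv^T$ is symmetric, and \eqref{eq:PQ} yields $1/K\le\|\ST(uv^T)\|_F\le\|Pu\|$. Finally, any two points of the sphere have unit representatives with $\|\xi-\zeta\|\le\sqrt2\,\chi(\xi,\zeta)$.
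\end{proof}

The two pencils in \eqref{eq:pencil} may share an eigenvalue even if $\ST$ is well conditioned, because unique solvability allows $z=-1$ to be a simple eigenvalue \cite{BK,DD}. An example is $D=I_2$, $A=\diag(1,0)$. Thus we cannot simply regard $X$ and $X^T$ as independent unknowns of a generalized Sylvester equation. The next theorem shows that the loss of separation is confined to one singular value and to the vicinity of $z=\pm1$.

\begin{theorem}\label{th:sep}
Let $\|\ST\|\le1$ and $\|\ST^{-1}\|\le K$. For every unit vector $\xi=(a,b)$,
\begin{itemize}
\item[(i)] $\max\{\sigma_{n-1}(L(\xi)),\,\sigma_n(L(\xi'))\}\ge 1/(2K)$;
\item[(ii)] $\max\{\sigma_{n}(L(\xi)),\,\sigma_n(L(\xi'))\}\ge |a^2-b^2|/(6K^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
For unit vectors $u,v$, let $e_1=L(\xi)u$, $e_2=L(\xi')v$ and $s=\max\{\|e_1\|,\|e_2\|\}$. We first show that
\begin{equation}\label{eq:angle}
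1-|u^*v|\le4K^2s^2 .
\end{equation}
With $x=-\bar bDu+\bar aA^Tu$ and $y=\bar aDv-\bar bA^Tv$ we have
\[
Du=\bar ae_1-bx,\quad A^Tu=\bar be_1+ax,\quad Dv=\bar be_2+ay,\quad A^Tv=\bar ae_2-by .
\]
If $x=0$, then $\|e_1\|\ge1/K$ by \eqref{eq:col}, and \eqref{eq:angle} is trivial. Otherwise, consider $Z=uy^T-vx^T$. In $\ST(Z)=DZ+(A^TZ)^T$ the multiples of $xy^T$ and $yx^T$ cancel, and we are left with
\[
\ST(Z)=\bar ae_1y^T+\bar bye_1^T-\bar be_2x^T-\bar axe_2^T .
\]
Hence $\|\ST(Z)\|_F^2\le4s^2(\|x\|^2+\|y\|^2)$. Since $\|Z\|_F^2\ge(1-|u^*v|)(\|x\|^2+\|y\|^2)$, we obtain \eqref{eq:angle}.

Now let $v$ be a right singular vector of $L(\xi')$ for $\sigma_n(L(\xi'))$. The span of the last two right singular vectors of $L(\xi)$ contains a unit vector $u$ orthogonal to $v$, and \eqref{eq:angle} gives (i).

For (ii), let $u$ be the last right singular vector of $L(\xi)$, with its phase chosen so that $u^*v\ge0$. Then $s$ is the left-hand side of (ii), and $\|u-v\|\le\sqrt8\,Ks$ by \eqref{eq:angle}. As $K\ge1$, it follows that $\|L(\xi')u\|\le4Ks$. The smallest singular value of $\left[\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right]$ is at least $|a^2-b^2|/\sqrt2$. Therefore, by \eqref{eq:col},
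\[
\frac{|a^2-b^2|^2}{2K^2}\le\|L(\xi)u\|^2+\|L(\xi')u\|^2\le17K^2s^2 ,
\]
and (ii) follows.
\end{proof}

For the standard Sylvester operator, the corresponding inequality is due to Varah \cite{Var}. It has no exceptional singular value and follows by testing the operator on a rank-one matrix.

We measure the local separation by
\begin{equation}\label{eq:rho}
\rho(\xi):=\frac{\max\{\sigma_{n-1}(L(\xi)),\,\sigma_n(L(\xi'))\}}{\|\ST\|\,\|\xi\|}.
\end{equation}
By Lemma~\ref{lem:basic} and Theorem~\ref{th:sep}(i), the function $\rho$ is $\sqrt2$-Lipschitz on the sphere and $1/(2\kappa)\le\rho\le1$. By Theorem~\ref{th:sep}(ii), $\det L$ does not vanish identically. It thus vanishes at finitely many points of the sphere, the eigenvalues of $L$.

\section{The minimal residual rational Krylov method}\label{sec:method}
By \emph{poles} we mean distinct points $\zeta_1,\zeta_2,\ldots$ of the sphere that are not eigenvalues of $L$. With $\mathcal F:=\operatorname{Range}([F,F^T])$, we set
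\[
\mathcal V_k:=\sum_{j=1}^kL(\zeta_j)^{-1}\mathcal F,\qquad
\mathcal W_k:=\mathcal F+D\mathcal V_k+A^T\mathcal V_k .
\]
Clearly $\dim\mathcal V_k\le2rk$. Since $D$ and $A^T$ are linear combinations of $L(\zeta_j)$ and $L(\zeta_j^\perp)$, we also have $\dim\mathcal W_k\le2r(k+1)$. Let the columns of $V_k$ and $W_k$ be orthonormal bases of these spaces. The $k$-th iterate is
\begin{equation}\label{eq:MR}
X^{(k)}:=V_kY_kW_k^T,\qquad\text{where $Y_k$ minimizes }\ \|\ST(V_kYW_k^T)-F\|_F .
\end{equation}
The minimizer is unique because $\ST$ is injective. The method therefore cannot break down, and its residual norms are nonincreasing. Minimal residual conditions for standard Sylvester and Lyapunov equations have been studied in \cite{HR,LS}.

\subsection{A convergence result}\label{sec:conv}
Let $\Pi$ be the orthogonal projector onto $\mathcal V_k^\perp$. Our main task is to bound $\Pi X$, and we need two lemmas. The first says that $\mathcal V_k$ almost contains $L(\xi)^{-1}\mathcal F$ when there are many poles near $\xi$. The relevant distance is set by the \emph{second} smallest singular value of $L(\xi)$.

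\begin{lemma}\label{lem:local}
Let $\|\ST\|\le1$ and let $\xi$ be a unit vector with $\sigma:=\sigma_n(L(\xi))>0$. Put $t:=\sigma_{n-1}(L(\xi))$. If $\DD(\xi,t/5)$ contains at least $m$ of the poles $\zeta_1,\dots,\zeta_k$, then every matrix $G$ with columns in $\mathcal F$ satisfies
\[
\|\Pi L(\xi)^{-1}G\|_F\le6\sigma^{-2}\,2^{-m}\|G\|_F .
\]
\end{lemma}
\begin{proof}
Splitting off the largest singular value of $L(\xi)^{-1}$, we can write
\[
L(\xi)^{-1}L(\xi^\perp)=T+uy^*,\qquad \|T\|\le1/t,\quad\|u\|=1,\quad\|y\|\le1/\sigma .
\]
For $|w|\le t/2$ the matrix $E(w)=(I+wT)^{-1}$ has norm at most $2$. Define
\[
\pi(w)=1+wy^*E(w)u,\qquad \Psi(w)=\pi(w)E(w)-wE(w)uy^*E(w).
\]
A direct computation gives $(I+wT+wuy^*)\Psi(w)=\pi(w)I$. Moreover, $\Psi(0)=I$ and $\|\Psi(w)\|\le2+4t/\sigma\le6/\sigma$, since $\sigma\le t\le1$.

The function $\psi(w)=\Pi\Psi(w)L(\xi)^{-1}G$ is thus holomorphic and bounded by $6\sigma^{-2}\|G\|_F$ for $|w|\le t/2$. It equals $\pi(w)\Pi L(\xi_w)^{-1}G$ wherever $L(\xi_w)$ is invertible, so it vanishes whenever $\xi_w$ represents a pole. By \eqref{eq:chart}, it has at least $m$ zeros with $|w|\le t/4$. Divide $\psi$ by the Blaschke product of the disc $|w|\le t/2$ with these zeros. The modulus of this product at $0$ is at most $2^{-m}$, and the maximum principle gives the stated bound for $\psi(0)=\Pi L(\xi)^{-1}G$.
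\end{proof}

Removing the poles of a resolvent by a scalar factor is a familiar device for low-rank perturbations; see \cite{Nev}. The second lemma passes from local to global information. It replaces Rosenblum's integral formula \cite{Ros} by a maximum principle, so that no contour between the spectra has to be constructed.

\begin{lemma}\label{lem:global}
Let $\|\ST\|\le1$ and write $f(\xi)=\sigma_n(L(\xi))$, $g(\xi)=\sigma_n(L(\xi'))$. Suppose that $\max\{f,g\}\ge\delta>0$ at all unit vectors, and that $\|\Pi L(\xi)^{-1}F(\xi)\|_F\le\eta$ on
\[
\Gamma:=\{\xi:\ \|\xi\|=1,\ f(\xi)\le2g(\xi),\ g(\xi)\le2f(\xi)\}.
\]
Then the solution of \eqref{eq:TS} satisfies $\|\Pi X\|_F\le96\,\delta^{-3}\eta$.
\end{lemma}
\begin{proof}
Consider the functions
\[
\phi_1(\xi)=\Pi XL(\xi')^{-T},\qquad \phi_2(\xi)=-\Pi L(\xi)^{-1}X^T,
\]
which are holomorphic where defined and homogeneous of degree $-1$. On $\Gamma$ we have $f,g\ge\delta/2$, and \eqref{eq:pencil} gives $\phi_1-\phi_2=\Pi L(\xi)^{-1}F(\xi)L(\xi')^{-T}$. Hence
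\begin{equation}\label{eq:jump}
\|\phi_1-\phi_2\|_F\le2\eta/\delta\quad\text{on }\Gamma .
\end{equation}
Let $\Omega_1$ and $\Omega_2$ be the compact sets of unit vectors where $g\ge f$ and $f\ge g$, respectively. Both are nonempty, because $\det L$ has a zero on the sphere. The function $\phi_i$ is continuous on $\Omega_i$, and we set
\[
\Phi:=\max_{i=1,2}\ \max_{\Omega_i}\|\phi_i\|_F .
\]

Suppose that $\Phi=\|\phi_1(\xi)\|_F$ with $\xi\in\Omega_1$; the other case is symmetric. Let $t=\delta/4$. Since $g(\xi)\ge\delta$, for $|w|\le t$ we have
\[
g(\xi_w)\ge\tfrac34g(\xi),\qquad f(\xi_w)\le\tfrac54g(\xi).
\]
So $w\mapsto\phi_1(\xi_w)$ is holomorphic for $|w|\le t$, and the unit vector $\xi_w/\|\xi_w\|$ lies in $\Omega_1$ or in $\Omega_2\cap\Gamma$. In either case, by \eqref{eq:jump}, the norm of $\phi_1$ at this unit vector is at most $\Phi+2\eta/\delta$. The maximum principle, homogeneity and \eqref{eq:chart} now yield
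\[
\Phi\le\max_{|w|=t}\|\phi_1(\xi_w)\|_F\le\frac{\Phi+2\eta/\delta}{\sqrt{1+t^2}} .
\]
As $\sqrt{1+t^2}-1\ge t^2/3$, we get $\Phi\le96\,\delta^{-3}\eta$. To conclude, $\Pi X=\phi_1(\zeta)L(\zeta')^T$ for any $\zeta\in\Omega_1$, so that $\|\Pi X\|_F\le\Phi$.
\end{proof}

\begin{theorem}\label{th:conv}
Let Assumption~\ref{ass} hold. Suppose that, for every point $\xi$ of the sphere, the disc $\DD(\xi,\rho(\xi)/30)$ contains at least $m$ of the poles $\zeta_1,\dots,\zeta_k$. Then
\[
\max\left\{\frac{\|\ST(X^{(k)})-F\|_F}{\|F\|_F},\ \frac{\|X^{(k)}-X\|_F}{\|X\|_F}\right\}\lesssim\kappa^7\,2^{-m/6}.
\]
\end{theorem}
\begin{proof}
We scale the equation so that $\|\ST\|=1$, and set $\tau_0:=\kappa^42^{-m/6}$. The main step is to show that
\begin{equation}\label{eq:colspace}
\|\Pi X\|_F\lesssim\kappa\tau_0\|X\|_F .
\end{equation}
This is trivial if $\tau_0>1/(600\kappa)$. We thus assume $\tau_0\le1/(600\kappa)$, which implies $\tau_0\le\rho/300$ everywhere.

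\emph{A perturbed equation.} We first move a possible eigenvalue away from $z=-1$. For $\xi=(\tau_0+1,\tau_0-1)$ we have $\|\xi\|\le2$, $L(\xi)=Q+\tau_0P$ and $L(\xi')=-(Q-\tau_0P)$. By Theorem~\ref{th:sep}(ii), applied to $\xi/\|\xi\|$, one of the values $\tau=\pm\tau_0$ satisfies
\begin{equation}\label{eq:Qtau}
\sigma_n(Q+\tau P)\ge\tau_0/(3\kappa^2).
\end{equation}
Define
\[
\widehat D=\tfrac12\bigl(D+\tfrac\tau2P\bigr),\qquad \widehat A^T=\tfrac12\bigl(A^T-\tfrac\tau2P\bigr),\qquad\widehat F=\tfrac12F,
\]
and mark with a hat all objects associated with these data. By \eqref{eq:PQ}, $2\widehat{\mathcal S}_T(Z)=\ST(Z)+\tau\skw(PZ)$, so that $\|2\widehat{\mathcal S}_T-\ST\|\le\sqrt2\,\tau_0\le1/(2\kappa)$. Consequently,
\begin{equation}\label{eq:hat}
\|\widehat{\mathcal S}_T\|\le1,\qquad\|\widehat{\mathcal S}_T^{-1}\|\le4\kappa,\qquad\|\widehat X-X\|_F\le3\kappa\tau_0\|X\|_F .
\end{equation}

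\emph{Separation.} Let $\xi_\pm=(1,\pm1)/\sqrt2$. Then $\widehat L(\xi_+)=P/\sqrt8$ and $\widehat L(\xi_-)=(Q+\tau P)/\sqrt8$. By Lemma~\ref{lem:basic} and \eqref{eq:Qtau}, $\widehat f(\xi_\pm)\ge\theta:=\tau_0/(9\kappa^2)$. Consider a unit vector $\xi=(a,b)$ and put $\chi_\pm=\chi(\xi,\xi_\pm)$, so that $\chi_+^2+\chi_-^2=1$. If one of $\chi_\pm$ is at most $\theta/2$, then $\widehat f(\xi)\ge\theta/4$ by Lipschitz continuity. Otherwise $|a^2-b^2|=2\chi_+\chi_-\ge\theta/2$, and we apply Theorem~\ref{th:sep}(ii) with $K=4\kappa$. In both cases,
\[
\max\{\widehat f(\xi),\widehat g(\xi)\}\ge\delta:=\frac{\theta}{192\kappa^2}=\frac{2^{-m/6}}{1728}.
\]

\emph{The poles.} The perturbation does not change $\mathcal V_k$. Indeed, the linear map $\Theta(a,b)=\frac\tau2(a-b)(1,1)$ satisfies
\[
\Theta^2=0,\qquad\|\Theta\|=\tau_0,\qquad 2\widehat L(\xi)=L(\xi+\Theta\xi).
\]
Thus $\mathcal V_k$ is the space generated by $\widehat L$ with the poles $\widehat\zeta_j=\zeta_j-\Theta\zeta_j$, and $\chi(\widehat\zeta_j,\zeta_j)\le2\tau_0$.

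Let $\xi\in\widehat\Gamma$ and $t=\sigma_{n-1}(\widehat L(\xi))$. Then $\widehat g(\xi)\le2\widehat f(\xi)\le2t$. Since $\|2\widehat L-L\|\le\tau_0$ at $\xi$ and at $\xi'$, we obtain $\rho(\xi)\le4t+\tau_0$, and hence $t\ge\rho(\xi)/5$. At least $m$ of the poles $\widehat\zeta_j$ are therefore within distance
\[
\rho(\xi)/30+2\tau_0\le\rho(\xi)/25\le t/5
\]
of $\xi$. We also have $\widehat f(\xi)\ge\delta/2$ and $\|\widehat F(\xi)\|_F\le\|F\|_F\le\|X\|_F$. By Lemma~\ref{lem:local}, the perturbed equation satisfies the hypotheses of Lemma~\ref{lem:global} with $\eta=24\,\delta^{-2}2^{-m}\|X\|_F$. It follows that
\[
\|\Pi\widehat X\|_F\lesssim\delta^{-5}2^{-m}\|X\|_F\lesssim2^{-m/6}\|X\|_F .
\]
Together with \eqref{eq:hat}, this proves \eqref{eq:colspace}.

\emph{The row space.} Let $\Pi_W$ be the orthogonal projector onto $\mathcal W_k^\perp$. From $PX+X^TP^T=F+F^T$ and $\mathcal F+P\mathcal V_k\subseteq\mathcal W_k$ we get $\Pi_WX^TP^T=-\Pi_WP\,\Pi X$. Lemma~\ref{lem:basic} then gives $\|\Pi_WX^T\|_F\le\sqrt2\,\kappa\|\Pi X\|_F$. The matrix $Z=(I-\Pi)X(I-\Pi_W)^T$ has the form $V_kYW_k^T$, so by \eqref{eq:MR} and \eqref{eq:colspace},
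\[
\|\ST(X^{(k)})-F\|_F\le\|Z-X\|_F\le(1+\sqrt2\,\kappa)\|\Pi X\|_F\lesssim\kappa^62^{-m/6}\|X\|_F .
\]
Both bounds follow, since $\|\ST^{-1}\|=\kappa$.
\end{proof}

\subsection{The choice of the poles}\label{sec:poles}
Theorem~\ref{th:conv} asks only for enough poles in each disc. Poles that fall close to the spectrum do no harm, and so we do not need to know where the spectrum is.

We call a sequence of distinct points \emph{equidistributed} if, for every $k$, each point of the sphere is within distance $2/\sqrt k$ of one of its first $k$ terms. Such a sequence is obtained by always adding a point that is farthest from those already chosen. Indeed, if $h$ is this largest distance after $k$ steps, the open discs of radius $h/2$ about the first $k$ points are disjoint, whence $kh^2/4\le1$. The sequence can be tabulated once. After a uniformly random rotation of the sphere, it avoids the eigenvalues of any given $L$ with probability one.

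\begin{corollary}\label{cor:poles}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] There is an absolute constant $c>0$ such that, for equidistributed poles and all $k\ge1$, the relative residual and the relative error of $X^{(k)}$ are $\lesssim\kappa^7e^{-ck/\kappa^2}$.
\item[(ii)] Let $\mathcal N:=\int\rho^{-2}\,d\mu$, so that $1\le\mathcal N\le4\kappa^2$. There is a set of $k\lesssim\mathcal N\log(\kappa/\eps)$ poles for which the relative residual and the relative error of $X^{(k)}$ are at most $\eps$.
\end{itemize}
In particular,
\begin{equation}\label{eq:rank}
\rank_\eps(X)\lesssim r\,\mathcal N\log(\kappa/\eps)\lesssim r\kappa^2\log(\kappa/\eps).
\end{equation}
\end{corollary}
\begin{proof}
For (i), let $t=1/(60\kappa)\le\rho/30$ and $h=2/\sqrt k$. If $h<t$, the discs of radius $h$ about the poles in $\DD(\xi,t)$ cover $\DD(\xi,t-h)$. Comparing areas, we find that the number of these poles is at least
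\[
(t/h-1)^2\ge\frac{t^2}{2h^2}-1=\frac{k}{28800\,\kappa^2}-1 .
\]
The last expression is negative if $h\ge t$, so it is a lower bound in all cases. Theorem~\ref{th:conv} gives (i).

For (ii), take a maximal family of disjoint discs $\DD_i=\DD(\xi_i,\rho_i/100)$, where $\rho_i=\rho(\xi_i)$. On $\DD_i$ we have $\rho\le2\rho_i$. Each disc thus contributes at least $1/40000$ to $\mathcal N$, and there are $\lesssim\mathcal N$ discs. For any $\xi$, the disc $\DD(\xi,\rho(\xi)/100)$ meets some $\DD_i$. Lipschitz continuity gives $\rho_i\le1.03\,\rho(\xi)$, and then $\DD_i\subseteq\DD(\xi,\rho(\xi)/30)$. We place $m$ poles in each $\DD_i$, with $m$ a large enough multiple of $\log(\kappa/\eps)$, and apply Theorem~\ref{th:conv}. Finally, \eqref{eq:rank} holds because $\rank X^{(k)}\le2rk$.
\end{proof}

Part (ii) matters for discretized differential operators, where $\kappa$ is large but $\mathcal N$ can be of logarithmic size after a scaling. See Example~\ref{ex:def}.

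\subsection{Implementation details}\label{sec:impl}
Each step of \eqref{eq:MR} requires at most $2r$ solves with one matrix $L(\zeta_j)$. Since $\mathcal W_k$ contains $\mathcal F$, $D\mathcal V_k$ and $A^T\mathcal V_k$, the residual norm in \eqref{eq:MR} equals
\[
\|(W_k^*DV_k)Y+Y^T(W_k^*A^TV_k)^T-W_k^*F\overline{W}_k\|_F .
\]
The size of this least squares problem does not depend on $n$. Its condition number is at most $\kappa$, because its operator is a restriction of $\ST$. For real data one may return the real part of $X^{(k)}$. This at most doubles the rank and increases neither the error nor the residual.

If solves are not available, \eqref{eq:rank} still leads to a method whose cost is linear in $n$ for sparse data, at the price of a higher power of the condition number. We use iterative hard thresholding with an enlarged rank, as analyzed in \cite{JTK}, and include the short argument. Let $\mathcal T_k$ denote the truncated singular value decomposition of rank at most $k$, and let $\ST^*(R)=D^*R+\bar AR^T$ be the adjoint of $\ST$.

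\begin{proposition}\label{prop:matvec}
Let $\|\ST\|\le1$ and $\|\ST^{-1}\|\le K$. There is an absolute constant $c_1$ such that, for $k=\lceil c_1rK^6\log(K/\eps)\rceil$, the iterates
\[
Z_0=0,\qquad Z_{j+1}=\mathcal T_k\bigl(Z_j-\ST^*(\ST(Z_j)-F)\bigr)
\]
satisfy $\|Z_j-X\|_F\le\eps\|X\|_F$ for all $j\ge2K^2\log(2/\eps)$.
\end{proposition}
\begin{proof}
Let $s=\rank_{\eps/(8K^2)}(X)$ and $Z=\mathcal T_s(X)$. By \eqref{eq:rank} we can choose $c_1$ so that $k\ge17K^4s$. Then $\theta:=\sqrt{s/(k-s)}\le1/(4K^2)$.

Given a matrix $Y$, put $R=Y-\mathcal T_k(Y)$, $d=\|Y-Z\|_F$ and $e=\|\mathcal T_k(Y)-Z\|_F$. Since $R$ is orthogonal to $\mathcal T_k(Y)$, we have $e^2\le d^2+2|\langle R,Z\rangle_F|$. The compression of $Z$ to the column and row spaces of $R$ has rank at most $s$ and coincides with that of $Z-\mathcal T_k(Y)$. Hence $|\langle R,Z\rangle_F|\le\sqrt s\,\|R\|e$. By the Eckart-Young theorem, $(k-s)\|R\|^2\le d^2$. Thus $e^2\le d^2+2\theta de$, and so $e\le(1+2\theta)d$.

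Combining this with $\|I-\ST^*\ST\|\le1-K^{-2}$, we obtain
\[
\|Z_{j+1}-Z\|_F\le\bigl(1-\tfrac12K^{-2}\bigr)\|Z_j-Z\|_F+\tfrac32\|X-Z\|_F .
\]
Therefore $\|Z_j-X\|_F\le e^{-j/(2K^2)}\|X\|_F+4K^2\|X-Z\|_F\le\eps\|X\|_F$.
\end{proof}

With $F$ and the iterates in factored form, a step costs $\mathcal O(k)$ matrix-vector products with $A$, $D$ and their transposes or conjugates, $\mathcal O(nk^2)$ further operations, and a singular value decomposition of order $\mathcal O(k)$. For bounded $K$, the total number of products is $\mathcal O(r\log^2(1/\eps))$.

\section{Optimality of the rank bound}\label{sec:opt}
We start by embedding the standard Sylvester equation $MZ-ZN=G$ in \eqref{eq:TS}. As usual, $\sep(M,N)$ is the smallest singular value of the operator $Z\mapsto MZ-ZN$.

\begin{lemma}\label{lem:embed}
Let $\|M\|,\|N\|\le1/2$, $s:=\sep(M,N)>0$ and $MZ-ZN=G$. For
\[
D=\begin{bmatrix}M&0\\0&I\end{bmatrix},\quad A=\begin{bmatrix}I&0\\0&N\end{bmatrix},\quad F=\begin{bmatrix}0&G\\0&0\end{bmatrix}
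\]
we have $\kappa\le6/s$, and the solution of \eqref{eq:TS} is $X=\left[\begin{smallmatrix}0&Z\\-Z^T&0\end{smallmatrix}\right]$.
\end{lemma}
\begin{proof}
For an arbitrary right-hand side with blocks $F_{ij}$, equation \eqref{eq:TS} is equivalent to
\begin{gather*}
MX_{11}+X_{11}^T=F_{11},\qquad X_{22}+X_{22}^TN=F_{22},\\
MX_{12}-X_{12}N=F_{12}-F_{21}^TN,\qquad X_{21}=F_{21}-X_{12}^T .
\end{gather*}
This gives the formula for $X$. It also shows that $\|X_{ii}\|_F\le2\|F_{ii}\|_F$, $\|X_{12}\|_F\le\sqrt5\,\varphi/(2s)$ and $\|X_{21}\|_F\le\varphi+\|X_{12}\|_F$, where $\varphi^2=\|F_{12}\|_F^2+\|F_{21}\|_F^2$. Since $s\le1$, we get $\|\ST^{-1}\|\le3/s$, and clearly $\|\ST\|\le2$.
\end{proof}

\begin{corollary}\label{cor:sylv}
Let $M$ and $N$ be square matrices with $\kappa_S:=(\|M\|+\|N\|)/\sep(M,N)<\infty$. If $MZ-ZN$ has rank $r$, then $\rank_\eps(Z)\lesssim r\kappa_S^2\log(\kappa_S/\eps)$.
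\end{corollary}
\begin{proof}
Scale so that $\|M\|+\|N\|=1/2$. Then Lemma~\ref{lem:embed} gives $\kappa\le12\kappa_S$. Apply \eqref{eq:rank} with $\eps/\sqrt2$ and take the $(1,2)$ block of the approximation.
\end{proof}

Corollary~\ref{cor:sylv} is closest in spirit to the contour integral approximations of Grasedyck \cite{Gra}. Here, however, the two spectra may interlace in an arbitrary two-dimensional pattern. Such patterns make the factor $\kappa^2$ necessary.

\begin{theorem}\label{th:lower}
Let $K\ge192$, $r\ge1$ and $0<\eps\le K^{-2}$. There is an equation \eqref{eq:TS} with real data, $\kappa\le K$ and $\rank F=r$ whose solution satisfies
\[
\rank_\eps(X)\ge r\,(K/192)^2\log_2(1/\eps).
\]
Hence the largest value of $\rank_\eps(X)$ among all equations with $\kappa\le K$ and $\rank F=r$ is of order $rK^2\log(1/\eps)$, with absolute constants.
\end{theorem}
\begin{proof}
Let $J=\lfloor K/192\rfloor$, $h=1/(4J)$ and $d=\lceil\frac12\log_2(1/\eps)\rceil$. Consider the $g=(2J+1)^2$ points $c_\nu=h(\nu_1+\mathrm i\nu_2)$ with integers $|\nu_1|,|\nu_2|\le J$. For an integer $\ell>d$ and $\omega=e^{2\pi\mathrm i/\ell}$, let $M$ and $N$ be the diagonal matrices with entries
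\[
x_{\nu,l}=c_\nu+\tfrac h4\omega^l\qquad\text{and}\qquad y_{\nu,l}=c_\nu+\tfrac h8\omega^l,\qquad0\le l<\ell,
\]
respectively. Then $\|M\|,\|N\|\le1/2$ and $\sep(M,N)=h/8$. Let $G$ be the rank-one matrix with all entries equal to $1/\ell$. The solution of $MZ-ZN=G$ has entries $\ell^{-1}(x_{\nu,l}-y_{\nu',l'})^{-1}$, and $\|Z\|_F\le8\|G\|_F/h=8g/h$.

For $0\le j\le d$, let $u_{\nu,j}$ and $v_{\nu,j}$ be the vectors supported on the indices $(\nu,\cdot)$ with entries $\omega^{l(j+1)}/\sqrt\ell$ and $\omega^{-lj}/\sqrt\ell$. Both families are orthonormal. The number $u_{\nu,j}^TZv_{\nu',j'}$ is a Riemann sum. As $\ell\to\infty$, it converges to the mean value over $|s|=|t|=1$ of
\[
\frac{s^{j+1}t^{-j'}}{c_\nu-c_{\nu'}+\frac h4s-\frac h8t}.
\]
If $\nu\ne\nu'$, this function is holomorphic for $|s|\le1$ and vanishes at $s=0$, so its mean is zero. If $\nu=\nu'$, a geometric series shows that the mean is $2^{2-j}/h$ for $j=j'$, and zero otherwise. A compression of $Z$ of order $g(d+1)$ thus converges to a diagonal matrix with entries at least $2^{2-d}/h$. We fix $\ell$ so large that
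\[
\sigma_{g(d+1)}(Z)\ge2^{1-d}/h .
\]

Complex conjugation acts on the $x_{\nu,l}$ and on the $y_{\nu,l}$ by the same involution of the indices, and $G$ is invariant under this involution. One unitary similarity therefore makes $M$, $N$ and $G$ real without changing the singular values of $Z$. We take the direct sum of $r$ copies of the real equation and apply Lemma~\ref{lem:embed}. The resulting equation has $\rank F=r$ and $\kappa\le48/h=192J\le K$. Its solution has at least $2rg(d+1)$ singular values that are at least $2^{1-d}/h$, and $\|X\|_F\le8g\sqrt{2r}/h$. Any matrix of rank at most $2rgd$ thus has relative error at least
\[
\frac{\sqrt{2rg}\;2^{1-d}/h}{8g\sqrt{2r}/h}=\frac{2^{-d}}{4\sqrt g}\ge\frac{16}{K}\cdot\frac{\sqrt\eps}{2}>\eps .
\]
Since $g\ge(K/192)^2$, the lower bound follows. The matching upper bound is \eqref{eq:rank}, because $\log(K/\eps)\le\frac32\log(1/\eps)$.
\end{proof}

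The same construction shows that Corollary~\ref{cor:sylv} is sharp in this range, already for normal $M$ and $N$.

\section{The T-Riccati equation}\label{sec:ricc}
In this section $\rank B\le p$ and $\rank C\le q$, and invertibility is assumed only where stated. The Fr\'echet derivative of $\RT$ at $X$ is the T-Sylvester operator
\[
\RT'[X](Y)=(D-X^TB)Y+Y^T(A-BX).
\]

\subsection{Decay of the singular values}
\begin{theorem}\label{th:decay}
Let $X$ be any solution of \eqref{eq:TR}. Suppose that at least one of the operators $\ST$ and $\RT'[X]$ is invertible with condition number at most $K$. Then
\[
\rank_\eps(X)\lesssim(p+q)K^2\log(K/\eps).
\]
\end{theorem}
\begin{proof}
We have $\ST(X)=X^TBX-C$ and $\RT'[X](X)=-X^TBX-C$. Both right-hand sides have rank at most $p+q$, so \eqref{eq:rank} applies.
\end{proof}

The operator $\ST$ is invertible under \cite[Assumption~1.1]{BP}. Theorem~\ref{th:decay} thus gives the decay conjectured there, at an exponential rate that depends only on $p+q$ and on the condition number of $\ST$. This remains true when $\RT'[X_{\min}]$ is singular. Taking $B=0$ in Theorem~\ref{th:lower} shows that the bound is sharp among all T-Riccati equations. We do not claim sharpness within the M-matrix class.

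\subsection{The inexact Newton-Kleinman method}
The exact Newton-Kleinman iterates are defined by
\begin{equation}\label{eq:NK}
\RT'[X_j](X_{j+1})=-X_j^TBX_j-C .
\end{equation}
The inexact iterates start from $\widetilde X_0=X_0$. Given $\widetilde X_j$, we apply the method \eqref{eq:MR} with equidistributed poles to equation \eqref{eq:NK}, with $\widetilde X_j$ in place of $X_j$. We take as $\widetilde X_{j+1}$ the first iterate whose relative residual is at most $\eta$. The poles must avoid the eigenvalues of the current pencil, which a new random rotation at each step ensures with probability one. The next theorem needs no sign conditions.

\begin{theorem}\label{th:newton}
Suppose that the exact iterates satisfy $\|X_j\|_F\le x$ for $j\le\ell$, where $x>0$, and that $\RT'[X_j]$ is invertible for $j<\ell$. Let
\[
\nu:=\|D\|+\|A\|+2\|B\|x,\qquad K\ge\nu\max_{j<\ell}\|\RT'[X_j]^{-1}\|,\qquad\eta:=\eps(7K)^{-\ell}.
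\]
Then $\widetilde X_1,\dots,\widetilde X_\ell$ are well defined and $\|\widetilde X_\ell-X_\ell\|_F\le\eps x$. Every inner solve stops after
\[
k\lesssim K^2\bigl(\ell\log(7K)+\log(1/\eps)\bigr)
\]
steps and returns a matrix of rank at most $2(p+q)k$.
\end{theorem}
\begin{proof}
We have $\|\RT'[X_j]\|\le\nu$, so $K\ge1$. Equation \eqref{eq:NK} gives $\|C\|_F\le\frac32\nu x$. Let $H_j=\widetilde X_j-X_j$ and $h_j=\|H_j\|_F/x$. We show by induction that $h_j+\eta\le(7K)^j\eta$, which is clear for $j=0$.

Suppose that this holds for some $j<\ell$. Then $h_j\le1/(2K)$, and
\[
\|\RT'[\widetilde X_j]-\RT'[X_j]\|\le2\|B\|xh_j\le\nu/(2K).
\]
Thus $\|\RT'[\widetilde X_j]^{-1}\|\le2K/\nu$, and the condition number of $\RT'[\widetilde X_j]$ is at most $3K$. The right-hand side $-\widetilde X_j^TB\widetilde X_j-C$ has rank at most $p+q$ and Frobenius norm at most $3\nu x$. By Corollary~\ref{cor:poles}(i), the inner solve stops within the stated number of steps, with a residual $R$ such that $\|R\|_F\le3\eta\nu x$.

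Let $S_j=X_{j+1}-X_j$. Subtracting \eqref{eq:NK} from the inexact equation gives
\[
\RT'[\widetilde X_j](H_{j+1})=H_j^TBS_j+S_j^TBH_j-H_j^TBH_j+R .
\]
As $\|S_j\|_F\le2x$, the right-hand side has norm at most $3\nu x(h_j+\eta)$. Hence $h_{j+1}\le6K(h_j+\eta)$, which completes the induction. For $j=\ell$ we obtain $h_\ell\le\eps$.
\end{proof}

We now turn to the setting of Benner and Palitta.

\begin{Ass}\label{ass:M}
The data are real, $B\ge0$, $C\le0$, $C\neq0$, the matrix representing $\ST$ is a nonsingular M-matrix, and $\RT(Y)>0$ for some $Y\ge0$.
\end{Ass}

Under this assumption, the following facts are proved in \cite[Theorem~2.1, Lemma~3.2 and Theorem~3.3]{BP}. The minimal nonnegative solution $X_{\min}$ exists. The exact iterates with $X_0=0$ satisfy $0\le X_j\le X_{\min}$. The operators $\RT'[X_j]$ and $\RT'[X_{\min}]$ are represented by nonsingular M-matrices.

\begin{corollary}\label{cor:min}
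Let Assumption~\ref{ass:M} hold, let $X_0=0$, and let
\[
K\ge\bigl(\|D\|+\|A\|+2\|B\|\,\|X_{\min}\|_F\bigr)\,\|\RT'[X_{\min}]^{-1}\| .
\]
For $\ell=\lceil2\log_2K\rceil+\lceil\log_2\log_2(4/\eps)\rceil$ and $\eta=\frac\eps2(7K)^{-\ell}$, we have
\[
\|\widetilde X_\ell-X_{\min}\|_F\le\eps\|X_{\min}\|_F .
\]
Every inner solve takes $k\lesssim K^2(\log^2K+\log(1/\eps))$ steps and returns a matrix of rank at most $2(p+q)k$.
\end{corollary}
\begin{proof}
Write $\mathcal J_j=\RT'[X_j]$, $\mathcal J=\RT'[X_{\min}]$, $E_j=X_{\min}-X_j\ge0$ and $x=\|X_{\min}\|_F$. Then
\[
\mathcal J_j(Y)=\mathcal J(Y)+E_j^TBY+Y^TBE_j,\qquad\mathcal J_j(E_{j+1})=E_j^TBE_j .
\]
The M-matrices satisfy $\mathcal J_j\ge\mathcal J$. Hence $0\le\mathcal J_j^{-1}\le\mathcal J^{-1}$ and $\|\mathcal J_j^{-1}\|\le\|\mathcal J^{-1}\|$. Theorem~\ref{th:newton} therefore applies, with $\eps/2$ in place of $\eps$. Since $\ell\log(7K)\lesssim\log^2K+\log(1/\eps)$, it only remains to show that $e_j:=\|E_j\|_F/x$ satisfies $e_\ell\le\eps/2$.

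We use an argument of Esparza, Kiefer and Luttenberger \cite{EKL}. Let $Z=\mathcal J^{-1}(-C)$. Then $\|Z\|_F\le Kx$ by \eqref{eq:TR}, and $Z\ge E_0$ because $\mathcal J(Z-X_{\min})=X_{\min}^TBX_{\min}\ge0$. If $E_j\le\lambda Z$ with $\lambda>0$, then
\[
\mathcal J_j(\tfrac\lambda2Z)=-\tfrac\lambda2C+\tfrac\lambda2\bigl(E_j^TBZ+Z^TBE_j\bigr)\ge E_j^TBE_j,
\]
so that $E_{j+1}\le\frac\lambda2Z$. Thus $e_j\le2^{-j}K$, and $Ke_j/2\le1/2$ for $j=\lceil2\log_2K\rceil$. We also have $Ke_{j+1}/2\le(Ke_j/2)^2$ for all $j$. The remaining steps therefore give $e_\ell\le\eps/2$.
\end{proof}

The convergence result for the inexact method in \cite[Theorem~3.4]{BP} assumes that all the inner solves succeed, that the step sizes of a line search stay bounded away from zero, and that all the inner residuals are nonnegative. Corollary~\ref{cor:min} needs none of these hypotheses. In exchange, it prescribes an inner tolerance that depends on $K$ and $\eps$.

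\section{Examples}\label{sec:ex}
The two examples in this section are analytical. The first shows that no analogue of Corollary~\ref{cor:poles}(i) holds for the extended Krylov spaces used in \cite{BP,DGKS}, however the approximation is extracted from them.

\begin{example}\label{ex:EK}
Fix $m\ge1$ and consider the Blaschke product
\[
\beta(w)=w^{m+1}\Bigl(\frac{1+2w}{2+w}\Bigr)^m .
\]
The equation $\beta(w)=1$ has $2m+1$ simple roots $\lambda_i$ on the unit circle, and the weights $\gamma_i=1/(\lambda_i\beta'(\lambda_i))$ are positive. For $-m\le j\le m-1$, the function $(2+w)^j/(\beta(w)-1)$ has no poles other than the $\lambda_i$ and is $\mathcal O(w^{-2})$ at infinity. Its residues thus sum to zero, that is,
\begin{equation}\label{eq:clark}
\sum_i\gamma_i\lambda_i(2+\lambda_i)^j=0,\qquad-m\le j\le m-1 .
\end{equation}
The measure $\sum_i\gamma_i\delta_{\lambda_i}$ is invariant under conjugation. It is therefore the spectral measure of a real vector $u$ with respect to a real orthogonal matrix $U$ of order $2m+1$, which we can take block diagonal with blocks of order at most two. Let $n=2m+2$, $M=(2I+U)/4$ and
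\[
A=I,\qquad D=\begin{bmatrix}M&0\\0&2\end{bmatrix},\qquad F=\begin{bmatrix}0&u\\0&0\end{bmatrix}.
\]

For an arbitrary right-hand side, the blocks of the solution satisfy $\|X_{11}\|_F\le4\|F_{11}\|_F$ and
\[
X_{22}=\tfrac13F_{22},\qquad X_{12}=4U^T\bigl(F_{12}-\tfrac12F_{21}^T\bigr),\qquad X_{21}=\tfrac12\bigl(F_{21}-X_{12}^T\bigr).
\]
It follows that $\|\ST^{-1}\|\le5.3$. As $\|\ST\|\le3$, we have $\kappa\le16$ for every $m$. For the given $F$, the solution has rank two, with nonzero blocks $X_{12}=4U^Tu$ and $X_{21}=-\frac12X_{12}^T$.

After $m$ steps, the extended Krylov space is $\sum_{j=-m}^{m-1}D^j\mathcal F$. It is spanned by the last coordinate vector and the vectors $\left[\begin{smallmatrix}M^ju\\0\end{smallmatrix}\right]$. By \eqref{eq:clark}, $u^TUM^ju=0$ for all these $j$, so the last column of $X$ is orthogonal to this space. Any matrix with columns in the space thus has relative error at least $2/\sqrt5>0.89$ after $m=n/2-1$ steps. On the same equation, the method \eqref{eq:MR} with equidistributed poles needs $\mathcal O(\log(1/\eps))$ steps, independently of $n$.

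This equation is also the first Newton-Kleinman step from $X_0=0$ for \eqref{eq:TR} with $C=-F$ and any $B$. The construction is a rational version of the unitary stagnation examples for GMRES \cite{GS}, and the weights form a Clark measure \cite{Cla}.
\end{example}

\begin{example}\label{ex:def}
Let $A$ and $D$ be real symmetric, with $A$ positive semidefinite and $D-A$ positive definite. This covers the finite difference matrices of \cite[Example~4.1]{BP} when the convection term is dropped. Put $\Lambda=\|P\|\,\|Q^{-1}\|$ and $S=P^{-1/2}$. The matrix $S^{-1}XS$ solves \eqref{eq:TS} with data $SDS$, $SAS$ and $SFS$.

The scaled operator is $Z\mapsto\sym(Z)+\skw(HZ)$, where $H=SQS$ has its eigenvalues in $[1/\Lambda,1]$. Its norm is at most $\sqrt2$. On skew-symmetric matrices it acts as $Z\mapsto(HZ+ZH)/2$, and hence its condition number satisfies $\widetilde\kappa\lesssim\Lambda$. For a unit vector $\xi=(a,b)$, let $\alpha=(a+b)/\sqrt2$ and $\beta=(a-b)/\sqrt2$. The scaled pencil takes the values $(\alpha I\pm\beta H)/\sqrt2$ at $\xi$ and $\xi'$. For any $\lambda_1,\lambda_2>0$, the number $\alpha$ is a convex combination of $\alpha+\beta\lambda_1$ and $\alpha-\beta\lambda_2$. Moreover, $|\alpha|$ is the chordal distance from $\xi$ to $z=-1$. For the scaled equation we conclude that
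\[
\rho(\xi)\ge\tfrac12\max\{|\alpha|,1/\widetilde\kappa\},\qquad
\mathcal N\le4\int_0^1\min\{t^{-2},\widetilde\kappa^2\}\,2t\,dt=4(1+2\log\widetilde\kappa).
\]

The spaces of the scaled equation are $S^{-1}\mathcal V_k$ and $S\mathcal W_k$, and the scaling changes relative residuals by a factor of at most $\Lambda$. By Corollary~\ref{cor:poles}(ii), the method \eqref{eq:MR} for the original equation reaches the relative residual $\eps$ with $\mathcal O(\log(2\Lambda)\log(\Lambda/\eps))$ suitably placed poles. Theorem~\ref{th:conv} thus also yields the logarithmic dependence on the conditioning that is familiar from definite problems \cite{BT}.
\end{example}

\section{Conclusions}\label{sec:concl}
A T-Sylvester equation with condition number $\kappa$ and a right-hand side of rank $r$ can be solved to relative accuracy $\eps$ with rank $\mathcal O(r\kappa^2\log(\kappa/\eps))$. For large $\kappa$ and $\eps\le\kappa^{-2}$, this order cannot be improved. It is achieved by a minimal residual method whose poles need only be equidistributed and avoid the eigenvalues, whereas extended Krylov spaces admit no bound of this kind. For the T-Riccati equation, these results give singular value decay and an inexact Newton-Kleinman method whose inner solves are guaranteed to terminate.

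Our analysis is in exact arithmetic, its absolute constants are large, and we have not carried out numerical experiments. For ill-conditioned problems, Corollary~\ref{cor:poles}(ii) suggests distributing the poles with density proportional to $\rho^{-2}$. Estimating this density cheaply during the iteration is a natural next step.

\end{document}
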